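\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\wb}{\overline}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Dependence on Horizon and Actions\\ in Locally Private Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local differential privacy lets a reinforcement learning agent learn from users who never reveal their trajectories. We study its cost in time-homogeneous MDPs with $S$ states, $A$ actions and horizon $H$, over $K$ episodes at privacy level $\varepsilon\le1$. For large $K$ we prove a regret lower bound of order $HS\sqrt{A\min\{A,H\}K}/\varepsilon$. In particular, regret is linear in $A$ when the horizon is long. We then give a polynomial-time algorithm with one fixed randomizer and regret $\wt O(HS^2\sqrt{\min\{S,H\}\,A\min\{A,H\}\,K}/\varepsilon)$. Together, these bounds determine the minimax dependence on $H$, $A$, $K$ and $\varepsilon$, up to logarithms, for every fixed $S\ge4$. The randomizer weights each transition by its effective resistance in the graph of the user's own trajectory. If all states are reachable and the randomizer may be changed once, the lower bound is attained in $S$ as well.
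\end{abstract}

\section{Introduction}
A service that improves itself by reinforcement learning (RL) learns from trajectories, and a trajectory can be a medical record or a browsing history. Under local differential privacy (LDP)~\cite{djw}, each user randomizes this record before anyone else sees it. Garcelon, Perchet, Pike-Burke and Pirotta~\cite{gppp} introduced regret minimization under this constraint. For $\varepsilon\le 1$ they placed the minimax regret between $H\sqrt{SAK}/\varepsilon$ and $\wt O(H^3S^2A\sqrt K/\varepsilon)$. Richard~\cite{richard} narrowed the range to
\[
\Omega\big(HS\sqrt{AK}/\varepsilon\big)\qquad\text{and}\qquad \wt O\big(H^2S^2\sqrt{AK}/\varepsilon\big).
\]
Even for a constant number of states, these bounds differ by a factor $H$. Without privacy the leading term is $H\sqrt{SAK}$, so the horizon only sets the scale of the return~\cite{zjd}. We show that under LDP, with $S$ fixed, the horizon costs a further factor $\sqrt{\min\{A,H\}}$ and no more.

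\textbf{Contributions.} Write $A_H=\min\{A,H\}$ and $S_H=\min\{S,H\}$.
\textbf{1)} We prove a lower bound $\Omega(HS\sqrt{AA_HK}/\varepsilon)$ for large $K$ (Thm.~\ref{thm:lower}). It exceeds Richard's by $\sqrt{A_H}$, and it holds even when the randomizers are chosen adaptively.
\textbf{2)} In the model of~\cite{gppp}, with no added assumption, we prove the upper bound $\wt O(HS^2\sqrt{S_HAA_HK}/\varepsilon)$ (Thm.~\ref{thm:main}). It improves on~\cite{gppp} by at least $H^{3/2}$. It improves on~\cite{richard} by $H/\sqrt{S_HA_H}$, a factor that is never below one and exceeds one when $H>\min\{S,A\}$.
\textbf{3)} We match the lower bound in all five parameters in two settings: when a pilot model is available whose accuracy does not depend on $K$, and when all states are reachable and the randomizer may be changed once (Thm.~\ref{thm:sharp}).

\textbf{Related Work.} Time-inhomogeneous MDPs under LDP are treated in~\cite{cz,qw}. Yang~\cite{yang} proved a lower bound $\Omega(H^2S\sqrt K/\varepsilon)$ for $A=2$, $S\gtrsim H^4$, large $K$ and a randomizer fixed in advance. That construction hides information from the randomizer in a large state space. Ours needs only four states and allows adaptive randomizers, and neither result implies the other. Like~\cite{dmkv,yang}, we let one state be reached at many different steps. The testing argument follows~\cite{acfs,richard}.

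From Richard we take the observation that a message need only be counted for the actions that the deterministic policy could have played. Our noise mechanism is a Gaussian-direction version of the $\ell_2$ mechanism of~\cite{djw}. The resistance of a random walk's trace is studied in~\cite{bgl,bgs}, and weighting edges by resistance is the basis of spectral sparsification~\cite{ss}. To our knowledge, their use in private RL is new. Our second randomizer combines reference value functions~\cite{zzj} with the dyadic sums used in private counting~\cite{css}.

\section{Preliminaries}
The MDP has horizon $H\ge2$, transition law $p$, and rewards in $[0,1]$ with mean $r$. Neither $p$ nor $r$ depends on the step. We write $x=(s,a)$ for a state-action pair, $p_x=p(\cdot|x)$ and $p_xf=\sum_{s'}p(s'|x)f(s')$.

\textbf{The interaction protocol.} In episode $k$ the learner sends a policy $\pi_k$ to a new user. The user runs it from an arbitrary initial state $s_{1,k}$, which the learner does not see. This produces a trajectory $X_k=(s_h,a_h,r_h,s_{h+1})_{h\in[H]}$. With $V^\pi_h$ and $V_h^\star$ the usual value functions, the regret is
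\[
\Delta(K)=\sum_{k=1}^K\big(V_1^\star(s_{1,k})-V_1^{\pi_k}(s_{1,k})\big).
\]
For a trajectory $X$, let $N_X(x)$ count the visits to $x$, let $N_X(x,s')$ count the transitions from $x$ to $s'$, and let $R_X(x)$ be the total reward collected at $x$. For a given policy and initial state, put $\nu(x)=\E N_X(x)$. Then
\begin{equation}\label{eq:means}
\E R_X(x)=\nu(x)r(x),\qquad \E N_X(x,s')=\nu(x)p(s'|x).
\end{equation}
The notation $\wt O$ hides absolute constants and powers of logarithms of the parameters.

\subsection{Local Differential Privacy in RL}
The learner observes only a message $\M(X_k)$.
\begin{definition}
A randomizer $\M$ is $\varepsilon$-LDP if $\Pp(\M(X)\in O)\le e^\varepsilon\,\Pp(\M(X')\in O)$ for all trajectories $X,X'$ and all measurable sets $O$.
\end{definition}
In the \emph{non-interactive} model of~\cite{gppp}, one randomizer is fixed before the first episode. In the \emph{sequentially interactive} model, the $\varepsilon$-LDP randomizer of episode $k$ may depend on earlier messages.

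\section{Lower Bound}
\begin{theorem}[Lower Bound]\label{thm:lower}
Let $S\ge4$, $A\ge2$, $H\ge3$, $\varepsilon\in(0,1]$ and $K\ge S^4AH^4A_H^8/\varepsilon^2$. For every sequentially interactive $\varepsilon$-LDP learner, there is an MDP with a fixed initial state on which
\[
\E\,\Delta(K)\ \ge\ \frac{HS\sqrt{A\min\{A,H\}K}}{32000\,\varepsilon}.
\]
\end{theorem}
The proof is in App.~\ref{app:lower}. We split the actions into $B\asymp A_H$ groups, each of which is worth playing only in its own window of steps. Each state then acts as $B$ contexts with $A/B$ actions each. Without privacy this changes nothing, since $\sqrt{SB\cdot A/B}=\sqrt{SA}$. Under LDP the regret is linear in the number of contexts, which gives $SB\sqrt{A/B}=S\sqrt{AB}$.

\section{Exploration with Local Differential Privacy}
The algorithm does not estimate the transition law. For a function $f:\mathcal S\to[0,H]$, it estimates the one-step gain
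\[
\alpha(x,f)=r(x)+p_xf-f(s).
\]
It needs accurate estimates only for $f$ in the (unknown) set
\[
\F=\{f:\mathcal S\to[0,H]\ :\ \alpha(x,f)\le1\text{ for all }x\}.
\]

To cover both of our randomizers with one analysis, we allow optional side information. A \emph{pilot of accuracy $\eta$} is a known MDP $(\wh p,\wh r)$ with $\|\wh p_x-p_x\|_1\le\eta$ and $|\wh r(x)-r(x)|\le\eta$ for all $x$. Let $\wh\alpha$ be its gain and $\wh v_t$ its optimal value with $t$ steps to go. For every $f:\mathcal S\to[0,H]$,
\begin{equation}\label{eq:pilot}
|\wh\alpha(x,f)-\alpha(x,f)|\le\eta(1+H/2)\le\eta H.
\end{equation}
\begin{itemize}
\item Without a pilot, set $u(x,f)=1$ and call $(x,f)$ \emph{admissible} if $f\in\F$.
\item With a pilot, set $u(x,f)=\min\{1,\wh\alpha(x,f)+\eta H\}$. Call $(x,f)$ \emph{admissible} if $f\in\F$, $u(x,f)\ge0$, and $\|f-\wh v_t\|_\infty\le\eta H^2$ for some $0\le t\le H$.
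\end{itemize}
In both cases $\alpha(x,f)\le u(x,f)$ for $f\in\F$.

\subsection{Privacy-Preserving Mechanism}
Let $\Phi$ map trajectories into the Euclidean unit ball of $\mathbb R^d$. Put $\tau=\tanh(\varepsilon/2)$ and $\sigma=\sqrt{\pi/2}/\tau$. Then $\sigma\ge1$, and $\sigma\le3/\varepsilon$ when $\varepsilon\le1$. The user draws $\xi\sim\mathcal N(0,\mathrm{Id})$ in $\mathbb R^d$, and then a sign $y$ with mean $\tau\|\Phi(X)\|_2\operatorname{sign}\langle\xi,\Phi(X)\rangle$. The message is
\[
\M_\Phi(X)=\sigma y\xi .
\]
The vector $\xi$ is independent of $X$. Given $\xi$, each value of $y$ has probability between $(1-\tau)/2$ and $(1+\tau)/2$, and the ratio of these bounds is $e^\varepsilon$. Hence $\M_\Phi$ is $\varepsilon$-LDP. It is also unbiased for $\Phi(X)$, because $\E[\xi\operatorname{sign}\langle\xi,z\rangle]=\sqrt{2/\pi}\,z$ for unit vectors $z$.

We measure a feature map by the size of the coefficients needed to recover gains from it.
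\begin{assumption}\label{asm}
The learner knows a number $W\ge H$ and vectors $w^0(x),w(x,f)\in\mathbb R^d$ with the following properties. For every deterministic Markov policy and initial state,
\begin{align*}
\|w^0(x)\|_1&\le W, & \langle w^0(x),\E\Phi(X)\rangle&=\nu(x) &&\text{for all }x,\\
\|w(x,f)\|_1&\le W, & \big|\langle w(x,f),\E\Phi(X)\rangle-\nu(x)\alpha(x,f)\big|&\le W/K &&\text{for all admissible }(x,f).
\end{align*}
\end{assumption}

\subsection{An LDP Algorithm for Exploration}
Say that episode $j$ \emph{uses} $x=(s,a)$ if $\pi_{j,h}(s)=a$ for some $h$. The learner knows which pairs each episode uses. Let $n_k(x)$ be the number of episodes $j<k$ that use $x$, and let $Z_k(x)$ be the sum of their messages. For $\delta\in(0,1)$, put $\iota=\ln(4dSAK/\delta)$ and
\[
\wt N_k(x)=\langle w^0(x),Z_k(x)\rangle,\qquad
\wt Y_k(x,f)=\langle w(x,f),Z_k(x)\rangle,\qquad
\beta_k(x)=4\sigma W\sqrt{\iota\,n_k(x)}.
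\]
For the analysis, let $\nu_j$ be the expected counts of $\pi_j$ from $s_{1,j}$, and let $\wb N_k(x)=\sum_{j<k}\nu_j(x)$.

\begin{proposition}\label{prop:conc}
Under Asm.~\ref{asm}, with probability at least $1-\delta$, the following hold for all $k\le K+1$, all $x$ and all admissible $(x,f)$:
\[
|\wt N_k(x)-\wb N_k(x)|\le\beta_k(x),\qquad |\wt Y_k(x,f)-\wb N_k(x)\alpha(x,f)|\le\beta_k(x).
\]
\end{proposition}

Alg.~\ref{alg} builds optimistic values $v_t$, indexed by the number of steps to go. At each stage it adds the largest increment in $[0,1]$ that is compatible with the data. Restricting the increments in this way keeps every $v_t$ in $\F$.

\begin{algorithm}[h]
\caption{Optimistic increments}\label{alg}
\begin{algorithmic}
\FOR{$k=1,\dots,K$}
\STATE Set $v_0=0$ and choose $a_0(\cdot)$ arbitrarily.
\FOR{$t=1,\dots,H$ and each state $s$}
\STATE For each $x=(s,a)$, let $C_t(x)=\{c:\ 0\le c\le u(x,v_{t-1}),\ \ c\,\wt N_k(x)\le\wt Y_k(x,v_{t-1})+2\beta_k(x)\}$.
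\IF{$\bigcup_aC_t(s,a)\neq\emptyset$}
\STATE Let $c$ be its maximum. Set $v_t(s)=v_{t-1}(s)+c$, and choose $a_t(s)$ with $c\in C_t(s,a_t(s))$.
\ELSE
\STATE Set $v_t(s)=v_{t-1}(s)$ and $a_t(s)=a_{t-1}(s)$.
\ENDIF
\ENDFOR
\STATE Send the policy $\pi_{k,h}(\cdot)=a_{H+1-h}(\cdot)$, $h\in[H]$, and receive $\M_\Phi(X_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Guarantees}
\begin{theorem}\label{thm:general}
Under Asm.~\ref{asm}, for any $\varepsilon>0$, Alg.~\ref{alg} is $\varepsilon$-LDP and satisfies, with probability at least $1-\delta$,
\[
\Delta(K)\le20\,\sigma W S\sqrt{AA_HK\iota}\,\log_2(1+KH).
\]
\end{theorem}
Prop.~\ref{prop:conc} and Thm.~\ref{thm:general} are proved in Apps.~\ref{app:conc} and~\ref{app:upper}. In view of Thm.~\ref{thm:lower}, it remains to find features for which $W$ is linear in $H$.

\section{Choice of Randomizer}
Put $I=1+\lfloor\log_2H\rfloor$ and $L=\lceil\log_2(HK)\rceil$, so that $H<2^I\le2H$.

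\textbf{Resistance features.} Plain transition counts give $W\asymp H^2S$, because both a count $N_X(x,s')$ and a jump $|f(s')-f(s)|$ can be of order $H$. For $f\in\F$, however, large jumps are unlikely between states that the trajectory connects well. The user can measure connectivity without knowing $f$ or the MDP.

View $X$ as an undirected multigraph with one unit resistor $\{s_h,s_{h+1}\}$ for each step. The energy of $\psi:\mathcal S\to\mathbb R$ and the effective resistance are
\[
\mathcal E_X(\psi)=\sum_{h=1}^H\big(\psi(s_{h+1})-\psi(s_h)\big)^2,\qquad
\Res_X(s,s')=\sup\big\{(\psi(s)-\psi(s'))^2:\ \mathcal E_X(\psi)\le1\big\}.
\]

\begin{lemma}\label{lem:res}
For every policy, initial state, $f\in\F$ and pair of states $s,s'$,
\[
\Pp\big(|f(s)-f(s')|>9HL\cdot\Res_X(s,s')\big)\le2^{-L}.
\]
\end{lemma}

So transitions of small resistance can be reported with small weight. Moreover, the resistances of the $H$ steps sum to at most $S_H$. Define
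\[
G_i(x,s')=N_X(x,s')\min\{2^{-i},\Res_X(s,s')\},\qquad i\in[I],
\]
and, with $D=\sqrt{2+IS_H}$,
\[
\Phi^{\rm res}(X)=\frac1D\Big(\big(N_X(x)/H\big)_x,\ \big(R_X(x)/H\big)_x,\ G_1,\dots,G_I\Big).
\]

\begin{proposition}\label{prop:res}
The map $\Phi^{\rm res}$ takes values in the unit ball. It satisfies Asm.~\ref{asm}, without a pilot, with $W=19HSLD$.
\end{proposition}
The proofs are in App.~\ref{app:res}. Inserting this $W$ into Thm.~\ref{thm:general} gives the main result.

\begin{theorem}[Upper Bound]\label{thm:main}
Let $\varepsilon\in(0,1]$, and run Alg.~\ref{alg} with the fixed $\varepsilon$-LDP randomizer $\M_{\Phi^{\rm res}}$. For every MDP, every $K$ and all initial states, with probability at least $1-\delta$,
\[
\Delta(K)=\wt O\Big(\frac{HS^2\sqrt{\min\{S,H\}\,A\min\{A,H\}\,K}}{\varepsilon}\Big).
\]
\end{theorem}
Taking $\delta=1/(2K)$ gives the same bound in expectation. For each fixed $S$, in the range of Thm.~\ref{thm:lower}, the minimax regret is therefore
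\[
\wt\Theta\big(H\sqrt{A\min\{A,H\}K}/\varepsilon\big)
\]
in both privacy models. All computations take polynomial time: the user computes one Laplacian pseudo-inverse, and each set $C_t(x)$ is a closed interval or is empty.

\textbf{Pilot features.} A randomizer that knows the value functions approximately can avoid the extra powers of $S$. Let $\mathcal J$ be the set of dyadic intervals $J=(j2^i,(j+1)2^i]\subseteq(0,H]$, for integers $i,j\ge0$. For $J=(t_1,t_2]$ put $g_J=\wh v_{t_2}-\wh v_{t_1}$. Define
\[
\Gamma(x,s')=N_X(x,s')-N_X(x)\wh p(s'|x),\qquad \Psi(x,J)=\sum_{s'}\Gamma(x,s')g_J(s'),
\]
and, with $\Lambda=6HL\sqrt I$,
\[
\Phi^{\rm pil}(X)=\frac12\Big(\big(N_X(x)/H\big)_x,\ \big(R_X(x)/H\big)_x,\ \frac{\Gamma}{2H},\ \frac{\Psi}{\Lambda}\one\{\|\Psi\|_2\le\Lambda\}\Big).
\]
Each of the four blocks has norm at most one, so privacy holds whether or not the pilot is accurate.

Call a problem \emph{$\rho$-reachable} if, for every initial state $s_{1,k}$ and every state $s$, some policy visits $s$ by step $H$ with probability at least $\rho$.

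\begin{theorem}\label{thm:sharp}
Let $\varepsilon\in(0,1]$. Each bound below holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Given a pilot of accuracy $\eta=1/(SH^2)$, Alg.~\ref{alg} with the fixed randomizer $\M_{\Phi^{\rm pil}}$ has regret $\wt O(HS\sqrt{AA_HK}/\varepsilon)$.
\item[(b)] On $\rho$-reachable problems with $\rho$ known and no pilot, there is an $\varepsilon$-LDP learner that changes its randomizer once and has regret
\[
\wt O\Big(\frac{HS\sqrt{AA_HK}}{\varepsilon}+\frac{S^6A^3H^7}{\rho^2\varepsilon^2}\Big).
\]
\end{enumerate}
\end{theorem}
The proof is in App.~\ref{app:pilot}. The MDPs used for Thm.~\ref{thm:lower} share a pilot of accuracy $1/(SH^2)$ and are $1/(10S)$-reachable. For polynomially large $K$, part (a) is therefore minimax optimal in $S,A,H,K$ and $\varepsilon$, up to logarithms. The same holds for part (b) when $\rho\le1/(10S)$. Tab.~\ref{tab} collects the bounds.

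\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
& Lower bound & Upper bound\\
\midrule
Garcelon et al.~\cite{gppp} & $H\sqrt{SA}$ & $H^3S^2A$\\
Richard~\cite{richard} & $HS\sqrt A$ & $H^2S^2\sqrt A$\\
Yang~\cite{yang} ($A=2$, $S\gtrsim H^4$, fixed randomizer) & $H^2S$ & \\
Thms.~\ref{thm:lower} and~\ref{thm:main} & $HS\sqrt{AA_H}$ & $HS^2\sqrt{S_HAA_H}$\\
Thms.~\ref{thm:lower} and~\ref{thm:sharp} (settings of Thm.~\ref{thm:sharp}) & $HS\sqrt{AA_H}$ & $HS\sqrt{AA_H}$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\sqrt K/\varepsilon$ for $\varepsilon\le1$ and large $K$, up to constants and logarithms.}\label{tab}
\end{table}

\section{Conclusion}
For a fixed number of states, we have determined the minimax regret under LDP for large $K$, up to logarithms, and a non-interactive randomizer attains it. We have not determined the dependence on $S$ for unrestricted MDPs: Thms.~\ref{thm:lower} and~\ref{thm:main} differ by a factor $S\sqrt{S_H}$. Part of this factor is unavoidable for a fixed randomizer. Taking $S\asymp H^4$ in~\cite{yang} shows that a bound $\wt O(HS^c\sqrt K/\varepsilon)$ for $A=2$ requires $c\ge5/4$, while Thm.~\ref{thm:main} gives $c=5/2$. The best exponent remains open.

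\begin{thebibliography}{99}\small
\bibitem{djw} J. Duchi, M. Jordan and M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
\bibitem{gppp} E. Garcelon, V. Perchet, C. Pike-Burke and M. Pirotta. Local differential privacy for regret minimization in reinforcement learning. NeurIPS, 2021. arXiv:2010.07778.
\bibitem{richard} H. Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.
\bibitem{zjd} Z. Zhang, X. Ji and S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
\bibitem{cz} S. R. Chowdhury and X. Zhou. Differentially private regret minimization in episodic Markov decision processes. AAAI, 2022.
\bibitem{qw} D. Qiao and Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS, 2023.
\bibitem{yang} K. Yang. A lower bound of order $H^2S\sqrt K/\varepsilon$ on minimax regret in locally private tabular reinforcement learning. arXiv:2612.20637, 2026.
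\bibitem{dmkv} O. D. Domingues, P. M\'enard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
\bibitem{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{bgl} I. Benjamini, O. Gurel-Gurevich and R. Lyons. Recurrence of random walk traces. Ann. Probab., 2007.
\bibitem{bgs} I. Benjamini, O. Gurel-Gurevich and O. Schramm. Cutpoints and resistance of random walk paths. Ann. Probab., 2011.
\bibitem{ss} D. Spielman and N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
\bibitem{zzj} Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
\bibitem{css} T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
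\bibitem{foster} R. M. Foster. The average impedance of an electrical network. Reissner Anniversary Volume, 1949.
\end{thebibliography}

\appendix
\section{Regret Lower Bound (Proof of Thm.~\ref{thm:lower})}\label{app:lower}
The learner may use randomized, history-dependent policies.

\paragraph{Parameters.} Set
\[
n=S-3,\quad \ell=\Big\lceil\frac{H-1}{\lfloor A/2\rfloor}\Big\rceil,\quad B=\Big\lceil\frac{H-1}\ell\Big\rceil,\quad m=\Big\lfloor\frac AB\Big\rfloor,
\]
\[
q=\frac{\ell}{nH},\quad \kappa=\frac1{8H^2},\quad g=\frac{\kappa\ell}2,\quad \lambda=\frac{\sqrt m}{20\,\varepsilon q\sqrt K}.
\]
Since $B\le\lfloor A/2\rfloor$, we have $m\ge2$. Also $H/A_H\le\ell\le\min\{H,4H/A_H\}$ and $B\le2H/\ell$, so $m\ge A\ell/(4H)$. Hence $\sqrt m/q\ge n\sqrt{AA_H}/4$. As $n\ge S/4$,
\begin{equation}\label{eq:target}
KH\lambda\ge\frac{HS\sqrt{AA_HK}}{320\,\varepsilon}.
\end{equation}
The condition on $K$ gives $\lambda\le1/(20SH^2A_H^3)$. On the other hand, $gnq^2=(\ell/H)^3/(16nH)\ge1/(16nHA_H^3)$. Therefore
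\begin{equation}\label{eq:small}
H\lambda\le g\,nq^2\le g.
\end{equation}

\paragraph{The MDPs.} There are $n$ decision states, one initial state, and two absorbing states $+$ and $-$ that pay $1$ and $0$ under every action. At the initial state every action pays $0$. The process stays there with probability $1-1/H$, and otherwise moves to a uniformly chosen decision state.

For $t\in\{0,\dots,H-2\}$, a given decision state is therefore reached at step $H-t$ with probability
\[
\mu_t=\frac{(1-1/H)^{H-t-2}}{nH}\in\Big[\frac1{enH},\frac1{nH}\Big],
\]
whatever the policy. Partition the values of $t$ into windows $T_b=\{t:(b-1)\ell\le t<b\ell\}$, $b\in[B]$. Put $t_b=(b-1)\ell+(\ell-1)/2\le3H/2$.

Label $Bm$ of the actions by pairs $(b,i)\in[B]\times[m]$, and let $\theta\in\{0,\dots,m\}^{n\times B}$. In the MDP $M_\theta$, action $(b,i)$ at decision state $s$ pays $1-\kappa t_b^2\in[\frac12,1]$. It leads to $+$ with probability
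\[
\tfrac14+2\kappa t_b+\lambda\one\{\theta_{s,b}=i\}\in[\tfrac14,\tfrac12],
\]
and otherwise to $-$. Unlabelled actions pay $0$ and lead to $-$.

Since $2\lambda\le1/(SH^2)$, the MDP with $\theta=0$ is a pilot of accuracy $1/(SH^2)$ for every $M_\theta$. Each decision state is visited with probability at least $1/(5n)$, and each absorbing state can be visited by step $H$ with probability at least $1/(12e)$. So every $M_\theta$ is $1/(10S)$-reachable.

\paragraph{Gaps.} The value of $(b,i)$ at state $s$ and step $H-t$ is
\[
1+t/4+\kappa t^2-\kappa(t-t_b)^2+\lambda t\,\one\{\theta_{s,b}=i\}.
\]
Let $t\in T_b$ and $b'\ne b$. Then $|t-t_b|\le(\ell-1)/2$ and $|t-t_{b'}|\ge(\ell+1)/2$, so the two squares differ by at least $\ell$. By~\eqref{eq:small}:
\begin{itemize}
\item every action outside group $b$ has gap at least $\kappa\ell-H\lambda\ge g$;
\item if $\theta_{s,b}\ne0$, every action other than $(b,\theta_{s,b})$ has gap at least $\lambda t$.
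\end{itemize}
By~\eqref{eq:target}, we may assume that $\E\Delta(K)\le KH\lambda$ on every $M_\theta$, since otherwise the theorem already holds.

\paragraph{Bounding the information.} Fix $(s,b)$ and all other coordinates of $\theta$. For $i=0,\dots,m$, let $\Pp_i$ be the law of the learner's random seed and the messages when $\theta_{s,b}=i$.

Let $y_{k,i}$ be the probability that $\pi_k$ reaches $s$ and plays $(b,i)$. Let $z_k\le1/n$ be the probability that it reaches $s$ with $t\notin T_b$ and plays an action of group $b$. Both depend only on $\pi_k$, and $\sum_iy_{k,i}\le q+z_k$. The first gap bound and~\eqref{eq:small} give
\[
\E_0\sum_kz_k\le KH\lambda/g\le Knq^2.
\]

We use~\cite[Thm.~1]{djw}: if two input laws are at total variation distance $v$, then their images under an $\varepsilon$-LDP randomizer have KL divergence at most $4(e^\varepsilon-1)^2v^2$. For $\varepsilon\le1$ this is at most $12\varepsilon^2v^2$.

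Given the seed and the earlier messages, the policy and the randomizer of episode $k$ are the same under $\Pp_0$ and $\Pp_i$. The two trajectory laws are at distance at most $\lambda y_{k,i}$. The chain rule yields
\[
\sum_{i=1}^m\KL(\Pp_0\|\Pp_i)\le12\varepsilon^2\lambda^2\,\E_0\sum_k(q+z_k)^2
\le24\varepsilon^2\lambda^2\,\E_0\sum_k\Big(q^2+\frac{z_k}n\Big)\le48\varepsilon^2\lambda^2Kq^2=0.12\,m.
\]
By Pinsker's and Jensen's inequalities, the total variation distance between $\Pp_0$ and $\Pp_i$, averaged over $i\in[m]$, is at most $\sqrt{0.06}<1/4$.

\paragraph{Finishing the proof.} Fix $t\in T_b$. Let $F_i\in[0,1]$ be the average over $k$ of the probability that $\pi_k$ plays $(b,i)$, given arrival at $s$ at step $H-t$. Since $\sum_iF_i\le1$,
\[
\frac1m\sum_{i=1}^m\E_iF_i\le\frac1m+\frac14\le\frac34.
\]
Now draw $\theta$ uniformly from $[m]^{n\times B}$. Summing the second gap bound over $s$ and $t$, the average regret is at least
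\[
\frac{K\lambda}4\,n\sum_{t=0}^{H-2}t\mu_t\ge\frac{K\lambda(H-1)(H-2)}{8eH}\ge\frac{KH\lambda}{100}.
\]
Together with~\eqref{eq:target}, this proves the theorem.\qed

\section{Concentration (Proof of Prop.~\ref{prop:conc})}\label{app:conc}
Let $\E_j$ denote expectation given the earlier episodes and $s_{1,j}$. Let $U$ be one coordinate of $\M_\Phi(X_j)$, and let $U'$ be a conditionally independent copy. The variable $|U|$ is distributed as $\sigma$ times the absolute value of a standard Gaussian. By Jensen's inequality, symmetry and the convexity of $\cosh$, for every real $\lambda$,
\[
\E_je^{\lambda(U-\E_jU)}\le\E_j\cosh\big(\lambda(U-U')\big)\le\E_j\cosh(2\lambda U)=e^{2\lambda^2\sigma^2}.
\]

Fix $x$ and a coordinate. Let $\Sigma_k$ be the sum of $U-\E_jU$ over the episodes $j<k$ that use $x$. Whether an episode uses $x$ is decided before it starts, so $\exp(\lambda\Sigma_k-2\lambda^2\sigma^2n_k(x))$ is a supermartingale. By Ville's inequality, it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

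Take a union bound over $x$, the coordinate, and $\lambda=\pm\sqrt{\iota/(2\sigma^2n)}$ for $n\in[K]$. Choosing $n=n_k(x)$ shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\Big\|Z_k(x)-\sum_{j<k:\ j\text{ uses }x}\E_j\Phi(X_j)\Big\|_\infty\le\sigma\sqrt{8\iota\,n_k(x)}\qquad\text{for all }x\text{ and }k\le K+1.
\end{equation}
(When $n_k(x)=0$, both sides vanish.) If episode $j$ does not use $x$, then $\nu_j(x)=0$. So H\"older's inequality and Asm.~\ref{asm} bound both errors by
\[
\sigma W\sqrt{8\iota\,n_k(x)}+n_k(x)W/K\le\beta_k(x).
\]
The event~\eqref{eq:good} does not involve $f$, so the bound holds for all admissible pairs at once.\qed

\section{Regret Upper Bound (Proof of Thm.~\ref{thm:general})}\label{app:upper}
Privacy holds because the learner sees only the messages $\M_\Phi(X_k)$. For the regret, work on the event~\eqref{eq:good}.

\paragraph{Optimism.} Fix an episode $k$ and put $\gamma_t(x)=v_t(s)-r(x)-p_xv_{t-1}$. By construction $0\le v_t-v_{t-1}\le1$, so $0\le v_t\le H$ and $\gamma_t\le H$. We prove by induction on $t\in[H]$ that:
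\begin{enumerate}
\item[(i)] $v_{t-1}\in\F$ and, if there is a pilot, $\|v_{t-1}-\wh v_{t-1}\|_\infty\le(t-1)\eta H$;
\item[(ii)] $\gamma_t(x)\ge0$ for all $x$;
\item[(iii)] $\wb N_k(x)\gamma_t(x)\le4\beta_k(x)$ for every $x=(s,a_t(s))$.
\end{enumerate}
Claim (i) holds for $t=1$. Assume it for $t$. Then $(x,v_{t-1})$ is admissible whenever $u(x,v_{t-1})\ge0$. Abbreviate $\alpha=\alpha(x,v_{t-1})$, so that $\gamma_t(x)=v_t(s)-v_{t-1}(s)-\alpha$.

\emph{Claim (ii).} This is immediate if $\alpha<0$. Otherwise $0\le\alpha\le u(x,v_{t-1})\le1$, and Prop.~\ref{prop:conc} gives
\[
\alpha\wt N_k\le\alpha\wb N_k+\beta_k\le\wt Y_k+2\beta_k.
\]
So $\alpha\in C_t(x)$, and the increment chosen at $s$ is at least $\alpha$.

\emph{Claim (iii).} Let $x=(s,a_t(s))$. Suppose first that an increment $c\in C_t(x)$ was chosen. Then $u(x,v_{t-1})\ge0$, and
\[
c\wb N_k\le c\wt N_k+\beta_k\le\wt Y_k+3\beta_k\le\alpha\wb N_k+4\beta_k,
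\]
which is (iii). Suppose instead that all sets $C_t(s,a)$ are empty. Then $t\ge2$, because $r(x)\in C_1(x)$. In this case $a_t(s)=a_{t-1}(s)$, $v_t(s)=v_{t-1}(s)$ and $v_{t-1}\ge v_{t-2}$. Hence $\gamma_t(x)\le\gamma_{t-1}(x)$, and (iii) follows from the previous stage.

\emph{Claim (i) for $t+1$.} By (ii), $\alpha(x,v_t)=p_x(v_t-v_{t-1})-\gamma_t(x)\le1$, so $v_t\in\F$. If there is a pilot, let $\wh T$ be its Bellman optimality operator. Claim (ii), inequality~\eqref{eq:pilot} and the cap $u$ give
\[
\wh Tv_{t-1}-\eta H\le v_t\le\max\{v_{t-1},\ \wh Tv_{t-1}+\eta H\}.
\]
Since $\wh T$ is nonexpansive and $\wh v_{t-1}\le\wh v_t$, it follows that $\|v_t-\wh v_t\|_\infty\le t\eta H$.

\paragraph{Regret Decomposition.} Claim (ii) implies $v_t\ge V^\star_{H+1-t}$ by induction. The regret $\Delta_k$ of episode $k$ therefore satisfies
\[
\Delta_k\le v_H(s_{1,k})-V_1^{\pi_k}(s_{1,k})=\E_k\sum_{h=1}^H\gamma_{H+1-h}(s_h,a_h).
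\]
Write $\beta(x)=\beta_{K+1}(x)$. If $x$ is ever used, then $\beta(x)\ge W\ge H$. For $x=(s,a_t(s))$, claim (iii) and $\gamma_t\le H$ thus give $\gamma_t(x)\le5\beta(x)/(1+\wb N_k(x))$. Since also $\Delta_k\le H$,
\[
\Delta_k\le\sum_x5\beta(x)\min\Big\{1,\frac{\nu_k(x)}{1+\wb N_k(x)}\Big\}\le\sum_x5\beta(x)\log_2\frac{1+\wb N_{k+1}(x)}{1+\wb N_k(x)},
\]
where the last step uses $\min\{1,z\}\le\log_2(1+z)$. Summing over $k$ gives
\[
\Delta(K)\le5\log_2(1+KH)\sum_x\beta(x).
\]
A deterministic Markov policy uses at most $A_H$ actions in each state, so $\sum_xn_{K+1}(x)\le KSA_H$. By Cauchy--Schwarz, $\sum_x\sqrt{n_{K+1}(x)}\le S\sqrt{AA_HK}$. The theorem follows.\qed

\section{The Resistance Randomizer (Proofs of Lem.~\ref{lem:res} and Prop.~\ref{prop:res})}\label{app:res}
\begin{proof}[Proof of Lem.~\ref{lem:res}]
We may assume that $g=f(s')-f(s)>0$. Define
\[
\chi(z)=\min\{g,(z-f(s))_+\},\qquad \psi=\chi\circ f,\qquad \phi(z)=\int_0^z(g-\chi(w))\,dw.
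\]
Then $\psi(s')-\psi(s)=g$. On $[0,H]$ we have $0\le\phi'\le g$ and $0\le\phi\le gH$. Since $0\le\chi'\le1$ almost everywhere, for all $z,z'$,
\[
\phi(z)+\phi'(z)(z'-z)-\phi(z')=\int_z^{z'}\big(\chi(w)-\chi(z)\big)dw\ge\tfrac12\big(\chi(z')-\chi(z)\big)^2.
\]

Apply this with $z=f(s_h)$ and $z'=f(s_{h+1})$. Put $e_h=(\psi(s_{h+1})-\psi(s_h))^2$, and let $\mathcal G_h$ be the history up to $(s_h,a_h)$. Because $f\in\F$ and $r\ge0$, we have $\E[f(s_{h+1})-f(s_h)\mid\mathcal G_h]\le1$. Hence
\[
\E[e_h\mid\mathcal G_h]\le2\,\E\big[\phi(f(s_h))-\phi(f(s_{h+1}))\mid\mathcal G_h\big]+2g.
\]
Telescoping gives $\E[\sum_{h'\ge h}e_{h'}\mid\mathcal G_h]\le4gH$ for every $h$.

Cut the episode into consecutive blocks, closing a block as soon as its sum of $e_h$ reaches $8gH$. Since $e_h\le g^2\le gH$, every block has sum at most $9gH$. By Markov's inequality, each block closes with probability at most $1/2$, given the history at its start. So with probability at least $1-2^{-L}$, fewer than $L$ blocks close. In that case $\mathcal E_X(\psi)\le9gHL$, and
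\[
\Res_X(s,s')\ge\frac{g^2}{9gHL}=\frac g{9HL}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:res}]
\emph{Norm.} Foster's theorem~\cite{foster} states that in a connected multigraph of unit resistors on $n$ vertices, the effective resistances of the edges sum to $n-1$. The graph of visited states is connected and has at most $\min\{S,H+1\}$ vertices. Thus, for each $i$,
\[
\|G_i\|_1\le\sum_{h=1}^H\Res_X(s_h,s_{h+1})\le S_H.
\]
Moreover, $\mathcal E_X(\psi)\ge N_X(x,s')(\psi(s)-\psi(s'))^2$ for all $\psi$, so every entry of $G_i$ is at most one. Hence $\|G_i\|_2^2\le S_H$. The first two blocks have $\ell_1$ norm at most one, so $\|\Phi^{\rm res}\|_2\le1$.

\emph{Coefficients.} The vector $w^0(x)$ reads off $N_X(x)$ and has norm $HD$. Now fix $x=(s,a)$ and $f$. For $s'\ne s$, let $i(s')$ be the smallest $i\in[I]$ such that
\[
2^{-i}\le|f(s')-f(s)|/(9HL),
\]
and let $i(s')=I$ if there is none. Then $2^{i(s')}|f(s')-f(s)|\le18HL$. For $i(s')=1$ this holds because the jump is at most $H$. For $i(s')>1$ it holds because $i(s')-1$ fails the displayed inequality. Define $w(x,f)$ by the linear expression
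\[
\langle w(x,f),\Phi^{\rm res}(X)\rangle=R_X(x)+\sum_{s'\ne s}\big(f(s')-f(s)\big)\,2^{i(s')}G_{i(s')}(x,s').
\]
Its $\ell_1$ norm is at most $D(H+18SHL)\le W$.

\emph{Bias.} If each $2^iG_i(x,s')$ were replaced by $N_X(x,s')$, this expression would have mean $\nu(x)\alpha(x,f)$, by~\eqref{eq:means}. The difference satisfies
\[
0\le N_X(x,s')-2^iG_i(x,s')\le H\,\one\{\Res_X(s,s')<2^{-i}\}.
\]
Taking $\psi=\one_{\{s\}}/\sqrt H$ shows that $\Res_X(s,s')\ge1/H>2^{-I}$. Therefore
\begin{equation}\label{eq:last}
2^IG_I(x,s')=N_X(x,s')\qquad\text{for } s'\neq s.
\end{equation}
If $i=i(s')<I$ and $f\in\F$, the indicator has mean at most $2^{-L}$ by Lem.~\ref{lem:res}. The total bias is thus at most $SH^22^{-L}\le SH/K\le W/K$.
\end{proof}

\section{The Pilot Randomizer (Proof of Thm.~\ref{thm:sharp})}\label{app:pilot}
\begin{lemma}\label{lem:psi}
If the pilot has accuracy $\eta=1/(SH^2)$, then $\Pp(\|\Psi\|_2>\Lambda)\le2^{-L}$ for every deterministic Markov policy and initial state.
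\end{lemma}
\begin{proof}
The Bellman operator is monotone and nonexpansive, and $0\le\wh v_1\le1$. Hence $0\le\wh v_{t+1}-\wh v_t\le1$ for all $t$. It follows that $0\le g_J\le|J|$ and that
\[
d_t(x):=1+\wh v_t(s)-\wh p_x\wh v_t\ge0.
\]
The intervals in $\mathcal J$ have $I$ possible lengths, so $\sum_J|J|\le IH$.

Put $x_h=(s_h,a_h)$ and write $\Psi=\sum_h\zeta_h$, where
\[
\zeta_h(x,J)=\one\{x_h=x\}\big(g_J(s_{h+1})-\wh p_xg_J\big).
\]
Each increment satisfies $\|\zeta_h\|_2^2\le\sum_J|J|^2\le IH^2$.

First let the states evolve under $\wh p$, from any step and state. Then the $\zeta_h$ are martingale differences. For $J=(t_1,t_2]$, the conditional variance of $g_J(s_{h+1})$ is at most
\[
\wh p_{x_h}\big(g_J-g_J(s_h)\big)^2=\wh p_{x_h}g_J^2-g_J(s_h)^2+2g_J(s_h)\big(d_{t_2}(x_h)-d_{t_1}(x_h)\big).
\]
The last term is at most $2|J|\,d_{t_2}(x_h)$. By telescoping, the expected sum of $d_{t_2}(x_h)$ over the remaining steps is at most $2H$. So the expected sum of the variances is at most $|J|^2+4|J|H\le5|J|H$.

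Summing over $J$, the martingale has second moment at most $5IH^2$. By Doob's inequality, its norm ever reaches $5H\sqrt I$ with probability at most $1/5$. Under $p$, this probability is at most $1/5+H\eta/2\le1/2$, because the two laws of the state sequence are within total variation distance $H\eta/2$.

Now, under $p$, cut the episode into blocks, closing a block when its sum of $\zeta_h$ reaches norm $5H\sqrt I$. Each block has a sum of norm at most $6H\sqrt I$, and closes with conditional probability at most $1/2$. If fewer than $L$ blocks close, then $\|\Psi\|_2\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}(a)]
We verify Asm.~\ref{asm} with $W=22HLI^{3/2}$; the claim then follows from Thm.~\ref{thm:general}. The vector $w^0(x)$ reads off $N_X(x)$ and has norm $2H$.

Given $(x,f)$, choose $t\in\{0,\dots,H\}$ minimizing $\|f-\wh v_t\|_\infty$. Partition $(0,t]$ into a family $\mathcal J_t$ of at most $I$ dyadic intervals, so that $\wh v_t=\sum_{J\in\mathcal J_t}g_J$. By~\eqref{eq:means}, the variable
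\[
R_X(x)+\big(\wh p_xf-f(s)\big)N_X(x)+\sum_{s'}(f-\wh v_t)(s')\,\Gamma(x,s')+\sum_{J\in\mathcal J_t}\Psi(x,J)
\]
has mean $\nu(x)\alpha(x,f)$. Define $w(x,f)$ by the same expression with $\Psi$ replaced by $\Psi\one\{\|\Psi\|_2\le\Lambda\}$. The last sum is at most $H^2$ in absolute value. By Lem.~\ref{lem:psi}, the truncation therefore causes a bias of at most $H^22^{-L}\le W/K$.

If $(x,f)$ is admissible, then $\|f-\wh v_t\|_1\le S\eta H^2=1$. Also $-\eta H\le\wh\alpha(x,f)\le1+\eta H$, so $|\wh p_xf-f(s)|\le2$. Hence
\[
\|w(x,f)\|_1\le2\,(H+2H+2H+I\Lambda)\le W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}(b)]
The first stage uses $\M_{\Phi^{\rm res}}$ to build a pilot. For each pair $x=(s,a)$ in turn, run a fresh copy of Alg.~\ref{alg} for $K_0$ episodes, with failure probability $\delta/(2SA)$ and the artificial reward $x'\mapsto\one\{x'=x\}$. The total of this reward at $x'$ is $\one\{x'=x\}N_X(x')$, which is already a feature. So Prop.~\ref{prop:res} holds for it with the same randomizer and the same $W$.

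The optimal value for the artificial reward is at least $\rho$, and the value of $\pi_k$ is $\nu_k(x)$. By Thm.~\ref{thm:main}, on the event~\eqref{eq:good} for this run,
\[
\wb N:=\wb N_{K_0+1}(x)\ge\rho K_0-\wt O\big(HS^{5/2}A\sqrt{K_0}/\varepsilon\big).
\]
On the same event, by~\eqref{eq:means} and~\eqref{eq:last}, the messages give estimates of $\wb N$, of $\wb Nr(x)$, and of $\wb Np(s'|x)$ for $s'\ne s$. Each has error at most
\[
E=2HD\sigma\sqrt{8\iota K_0}=\wt O\big(H\sqrt{SK_0}/\varepsilon\big).
\]
A choice $K_0=\wt O(S^5A^2H^6/(\rho\varepsilon)^2)$ ensures both $\wb N\ge\rho K_0/2$ and $16SE/\wb N\le1/(SH^2)$.

In particular $E\le\wb N/2$, so the ratios of these estimates are within $4E/\wb N$ of $r(x)$ and of $p(s'|x)$, $s'\ne s$. Choose $\wh r(x)\in[0,1]$ and a probability vector $\wh p_x$ that minimize the largest deviation from the ratios. The true values are feasible, so each of these entries has error at most $8E/\wb N$. The error of $\wh p(s|x)$ is at most the sum of the other transition errors. Hence $\|\wh p_x-p_x\|_1\le16SE/\wb N\le1/(SH^2)$.

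With probability at least $1-\delta/2$, the first stage thus returns a pilot of accuracy $1/(SH^2)$. Its regret is at most $HSAK_0$. In the remaining episodes, if any, switch to $\M_{\Phi^{\rm pil}}$ and apply part (a) with failure probability $\delta/2$.
\end{proof}

\end{document}
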